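# The Price of a False Comparison in nDCG Certificates

Claude

*Autonomous unpublished manuscript*

## Abstract

A reranking can be certified from pairwise judgments even when up to $k$ of them are false. We determine how many comparisons each tolerated error costs. When complete evidence certifies with a fixed margin, the leading cost is an explicit sum over the two rankings. It does not depend on the relevance order. For reorderings of a top-$K$ list at loss tolerance $\varepsilon$, the worst-case minimum evidence is
$$\Theta\big(K^{1-\varepsilon}+k\,K^{(1-\sqrt\varepsilon)^2}\sqrt{\ln K}\big)$$
for $k$ up to a constant fraction of $K$. We also find the leading constant of the second term. At $\varepsilon=.05$, an error costs about $K^{0.603}$ comparisons, against $K^{0.95}$ without a margin and nearly $K$ for exposure flow. A policy without hindsight attains the same rate, apart from an unavoidable additive $O(K)$.

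## 1 Introduction

Pairwise judgments can bound the nDCG loss of installing a proposed ranking. Wang et al. (2026) give the exact bound, including a version that survives $k$ false judgments. They compute minimum error-free evidence at $K=10$ and measure a 9.46% comparison saving over a flow relaxation. They do not ask how much evidence error tolerance requires.

The obvious construction replaces each link of a certificate by $k+1$ disjoint routes. This can be wasteful by a polynomial factor. A document that loses little exposure can break the tolerance only as part of a large group, and the whole group can share one set of $k+1$ comparisons. The ideal-ranking denominator determines the group size.

We prove that these group sizes determine the price of an error, with leading constant one. We then derive sharp worst-case rates, a polynomial separation from flow, and an acquisition policy with optimal worst-case cost.

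## 2 Error-Tolerant Evidence

We use the model of Wang et al. (2026). An incumbent and a proposal have top-$K$ union $C$, with $K\ge2$ and $N=|C|\le2K$. Position $j\le K$ has exposure $w_j=1/\log_2(j+1)$, and later positions have none. The weight $a_d$ is the incumbent exposure of document $d$ minus its proposal exposure. Write
$$a(S)=\sum_{d\in S}a_d,\qquad Z_m=\sum_{j\le m}w_j,\qquad f(m)=Z_{\min(m,K)}.$$
A non-empty set $S$ has loss $v(S)=a(S)/f(|S|)$. It is *unsafe* if $v(S)>\varepsilon$.

An edge $i\to j$ claims that the gains satisfy $g_j\ge g_i$. Evidence $E$ is a set of distinct edges, and $\nu_E(S)$ counts those leaving $S$. Wang et al. show that the worst loss compatible with at most $k$ false edges is
$$R^{(k)}(E)=\max\{v(S):\varnothing\ne S\subseteq C,\ \nu_E(S)\le k\}.$$
Put $h=k+1$. Then $E$ certifies exactly when every unsafe set has at least $h$ leaving edges.

Let $T$ contain all correct edges, including both directions for ties. We study the minimum evidence
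$$B_k=\min\{|E|:E\subseteq T,\ R^{(k)}(E)\le\varepsilon\}.$$
It is finite when $R^{(k)}(T)\le\varepsilon$. An instance has *margin* $\delta$ if $R^{(k)}(T)\le\varepsilon-\delta$. Throughout, $0<\delta<\varepsilon<1$ are fixed, and constants may depend on them.

Define the *quorum* of a document and the total of the reciprocal quorums:
$$m_d=\min\{m\ge1:\ m\,a_d>\varepsilon f(m)\},\qquad \Psi=\sum_{d\in C}\frac1{m_d}.$$
Here $m_d=\infty$ when $a_d\le0$. The quorum counts how many documents like $d$ it takes to exceed the tolerance. For $K=10$ and $\varepsilon=.05$, weight $.06$ has quorum one and weight $.03$ has quorum five. Let $M$ be the largest size of an unsafe set, or zero if none exists. Both $\Psi$ and $M$ are known before any judgment is purchased.

**Theorem 1 (Price of an error).** *Every instance satisfies*
$$B_k\ge h\,(\Psi-1-\ln N).$$
*For every $\eta>0$, every instance with margin $\delta$ satisfies*
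$$B_k\le(1+\eta)\,h\Psi+O_\eta(M+h\ln K).$$

**Proof idea.** Documents of similar weight form about $\Psi$ disjoint unsafe sets, each needing $h$ edges. Conversely, give document $d$ about $h/m_d$ edges to documents at least as good, and add a sparse expander. Any set with at most $k$ leaving edges then splits into a core and a fringe. The core is close to a set permitted by complete evidence. The fringe falls short of a quorum. The margin keeps their union safe. Appendices A and B give the proof.

In particular, $B_k/h\sim\Psi$ for instances with a margin whenever $\Psi/\ln K\to\infty$ and $h\Psi/M\to\infty$. In this regime, relevance determines which comparisons to buy, while the two rankings determine how many.

## 3 Worst-Case Evaluation

A *reordering* is a proposal with the same top-$K$ documents as the incumbent. Set $\sigma=(1-\sqrt\varepsilon)^2$. Below, $K\to\infty$ and $c>0$ is a sufficiently small constant.

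**Theorem 2 (Evidence rates).** *Let $0\le k\le cK$. Among reorderings with margin $\delta$,*
$$\max B_k=\Theta\big(K^{1-\varepsilon}+k\Psi_{\rm re}\big),\qquad \Psi_{\rm re}=\frac{\sqrt\pi\,\varepsilon^{1/4}}{e}\,K^{\sigma}\sqrt{\ln K}.$$
*Among all instances with margin $\delta$,*
$$\max B_k=\Theta\big(K+k\Psi_{\rm all}\big),\qquad \Psi_{\rm all}=\frac{K^{1-\varepsilon}}{e(1-\varepsilon)}.$$
*In either case, if the ratio of the second term to the first tends to infinity, then $\max B_k$ is $1+o(1)$ times the second term.*

**Why a square root appears.** Reverse the incumbent. A document near rank $K^x$ has quorum about $K^{\varepsilon x/(1-x)}$, so this scale contributes about $K^{x-\varepsilon x/(1-x)}$ to $\Psi$. The exponent peaks at $x=1-\sqrt\varepsilon$. Error-free evidence is concentrated near incumbent rank $K^{1-\varepsilon}$, whereas protection against errors is concentrated near rank $K^{1-\sqrt\varepsilon}$. Appendix C proves the theorem.

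**Why flow costs more.** The flow gate of Wang et al. uses the smaller of the no-evidence risk and the largest $a(S)$ over sets with no leaving edge. Its error-tolerant version must pass after any $k$ edges are deleted. On the reversal, this requires $\Omega(K+kK/\ln^2K)$ comparisons (Appendix C). The saving from the denominator can therefore grow polynomially with depth.

**Why the margin matters.** Without a margin, a permitted set can sit just below the tolerance. Many documents can then push it over individually, and each needs its own $h$ edges. For reorderings and $k\le cK^{1-\varepsilon}$, the largest finite $B_k$ becomes $\Theta(hK^{1-\varepsilon})$ (Appendix D).

| Setting | No errors | Per tolerated error |
|---|---|---|
| Reordering, margin | $\Theta(K^{1-\varepsilon})$ | $\Theta(K^{\sigma}\sqrt{\ln K})$ |
| Reordering, no margin | $\Theta(K^{1-\varepsilon})$ | $\Theta(K^{1-\varepsilon})$ |
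| Reordering, flow gate | $\Omega(K)$ | $\Omega(K/\ln^2K)$ |
| Any proposal, margin | $\Theta(K)$ | $\Theta(K^{1-\varepsilon})$ |

*Table 1: Worst-case minimum evidence, in the stated ranges of $k$.*

**From hindsight to acquisition.** The minimum $B_k$ assumes knowledge of $T$. A policy has to find its evidence by questioning the faulty judge.

**Theorem 3 (Acquisition).** *Suppose gains are distinct, the judge answers from a fixed tournament $J$ with at most $k$ false edges, and $R^{(10k)}(T)\le\varepsilon-\delta$. A randomized policy, given the rankings and $k,\varepsilon,\delta$, returns $E\subseteq J$ with $R^{(k)}(E)\le\varepsilon$ after an expected*
$$O\big(K+h(\Psi+\ln K)\big)$$
*purchases. For $k\le cK$, the optimal worst-case expected cost is $\Theta(K+k\Psi_{\rm re})$ for reorderings and $\Theta(K+k\Psi_{\rm all})$ for arbitrary proposals.*

The policy never sorts the documents (Appendix E). At $\varepsilon=.05$, a linear budget certifies a reordering against $K^{0.39}$ false judgments. On the reversal, such a budget gives flow a tolerance of only $O(\ln^2K)$.

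## 4 Related Work

Wang et al. (2026) supply the risk formula, the hitting-set view of evidence, and the tangent bounds on $f$ used in our proof. Minimal test collections (Carterette et al., 2006) and hindsight certificates for selection (Sui and Tang, 2026) minimize absolute observations. Wang et al. (2013) study the large-depth behavior of nDCG. We know of no earlier growth law for $B_k$.

In other comparison tasks, each error has linear cost. Finding the maximum of $n$ items against $k$ lies takes $(k+1)n-1$ repeatable comparisons (Ravikumar et al., 1987). Sorting from counterexamples takes $\Theta(n\log n+nk)$ queries (Alon et al., 2026).

Yoshida (2026) gives near-linear weighted sparsifiers of transitive tournaments. A judgment cannot be reweighted, so those bounds do not control $B_k$. Our use of expanders between dyadic blocks, with a density test on intervals, follows reliable spanners (Buchin et al., 2019). Cen et al. (2021) also overlay an expander on a sampled digraph. Our policy uses the QuickSort guarantee of Ailon and Mohri (2008).

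## 5 Conclusion

With a margin, reciprocal quorums give the price of tolerating a false comparison. Under the logarithmic discount, the loss tolerance enters the exponent of that price. The exact certificate pays polynomially less per error than flow on the worst-case reordering, and acquisition preserves this saving.

## Limitations

The hidden constants are very large, so the results do not predict costs at $K=10$. The additive term $M$ is shown to be tight only in the worst case. Our upper bounds allow any pair to be compared, whereas the deployment experiments of Wang et al. compare only exposure losers with gainers. Our lower bounds cover both interfaces.

Theorem 3 assumes distinct gains and bounds errors over the judge's entire table. It counts purchases and makes no running-time claim.

## Ethical Considerations

This work uses no data or participants. A certificate is valid only if the assumed error budget holds, and it concerns relevance alone.

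## References

- N. Ailon and M. Mohri. 2008. An efficient reduction of ranking to classification. *COLT*. arXiv:0710.2889.
- N. Alon, S. Moran, and S. Moran. 2026. Sorting from counterexamples. arXiv:2608.21579.
- K. Buchin, S. Har-Peled, and D. Oláh. 2019. A spanner for the day after. *SoCG*. arXiv:1811.06898.
- B. Carterette, J. Allan, and R. Sitaraman. 2006. Minimal test collections for retrieval evaluation. *SIGIR*.
- R. Cen, J. Li, D. Nanongkai, D. Panigrahi, and T. Saranurak. 2021. Minimum cuts in directed graphs via $\sqrt n$ max-flows. arXiv:2104.07898.
- W. Hoeffding. 1963. Probability inequalities for sums of bounded random variables. *JASA* 58.
- B. Ravikumar, K. Ganesan, and K. B. Lakshmanan. 1987. On selecting the largest element in spite of erroneous information. *STACS*.
- Y. Sui and Y. Tang. 2026. Certify the decision, not every score: Exact top-k selection from few evaluations. arXiv:2610.14996.
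- X. Wang, J. Tian, S. Lyu, Y. Gu, Z. Song, X.-W. Chang, and L. Ding. 2026. Exact risk certificates for pairwise-judged reranking. arXiv:2610.24347.
- Y. Wang, L. Wang, Y. Li, D. He, T.-Y. Liu, and W. Chen. 2013. A theoretical analysis of NDCG type ranking measures. arXiv:1304.6480.
- Y. Yoshida. 2026. Beyond cut balance: Spectral sparsification of the nonlinear directed Laplacian. arXiv:2609.08177.

## A Proof of the Evidence Characterization

**Discount estimates.** The function $f$ is non-decreasing and concave, with $f(0)=0$. It is therefore subadditive, and $f(m)/m$ is non-increasing. Every set satisfies $|a(S)|\le f(|S|)$. Comparing $Z_m$ with the logarithmic integral gives, as $m\to\infty$,
$$\frac{Z_m}m=\frac{\ln2}{\ln m-1+o(1)},\qquad c_m:=Z_m-mw_{m+1}=\Theta\Big(\frac m{\ln^2m}\Big).\tag{1}$$
Thus $f(q)=\Theta(q/\ln(q+1))$ for $1\le q\le2K$. Uniformly in $K$,
$$\max_{1\le q\le2K}\frac{f(\lfloor\gamma q\rfloor)}{f(q)}\to0\quad\text{as }\gamma\to0.\tag{2}$$

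**Proof of the lower bound.** List the positive-weight documents by non-increasing weight, so their quorums are non-decreasing. Add them to a block, and close the block as soon as its size reaches the quorum of its last member. Then start a new block. Every closed block is unsafe. Disjoint sets have disjoint leaving edges, so $t$ closed blocks force $B_k\ge ht$.

The $j$th member of a block has quorum at least $j$, since otherwise the block would have closed earlier. Hence a closed block's size equals its last quorum, and closed sizes are non-decreasing. Suppose a block of size $s'$ follows one of size $s$, taking $s=1$ for the first block. Its contribution to $\Psi$ is at most
$$\sum_{j\le s'}\frac1{\max(j,s)}\le1+\ln\frac{\max(s,s')}s.$$
There is at most one unfinished block. Telescoping gives $\Psi\le t+1+\ln N$. ∎

The upper bound uses two lemmas. Number documents by non-increasing gain. Let $\rho_i\ge i$ count the documents with gain at least $g_i$. In $T$, document $i$ points to $[\rho_i]\setminus\{i\}$, where $[p]=\{1,\dots,p\}$.

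**Lemma 1 (Sparse evidence).** *Let $T$ be the complete table of a weak order on $[n]$. Fix $0<\gamma\le1/10$ and demands $y_i\ge0$. There is $E\subseteq T$ with*
$$|E|\le h\sum_iy_i+O_\gamma\big(n+h\ln(en)\big)$$
*and the following property. If $\nu_E(S)\le k$, there are a partition $S=Q\sqcup F$ and a set $P$, any of them possibly empty, such that*
$$\nu_T(P)\le k,\qquad|P\triangle Q|\le\gamma|Q|,\qquad y(F)\le\frac1{1-4\gamma}.$$

Appendix B proves this lemma. If $M=0$, no evidence is needed, so assume $M\ge1$. Let $A_0$ contain the first $\min(N,2M+h)$ documents and every document with $a_d>\varepsilon(f(M)-f(M-1))$.

**Lemma 2 (Restriction).** *We have $|A_0|=O(M+k)$. Let $A_0\subseteq A\subseteq C$, and let $T_A$ be the restriction of $T$ to $A$.*

1. *If $E\subseteq T_A$ and $R^{(k)}(E)>\varepsilon$, then some unsafe $S\subseteq A$ has $\nu_E(S)\le k$.*
2. *If $P\subseteq A$, $|P|\le2M$, and $\nu_{T_A}(P)\le k$, then $\nu_T(P)\le k$.*

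*Proof.* The size bound is immediate if $M>K$. Otherwise, take an absolute integer $b\ge3$ with $Z_{bm}\le bmw_m$ for all $m\ge1$. By (1), any $b\ge3$ works for large $m$. The remaining values are covered by increasing $b$, since $Z_n/n$ decreases to zero. Any $bM$ documents of weight above $\varepsilon w_M$ would form an unsafe set larger than $M$. So there are fewer than $bM$ such documents.

For part 1, an unsafe set has size $m\le M$. Removing a member outside $A$ reduces its weight by at most $\varepsilon(f(m)-f(m-1))$. The set stays non-empty and unsafe, and $\nu_E$ is unchanged.

For part 2, we may assume $2M+h<N$. A member of $P$ with $\rho_i\ge2M+h$ would point to at least $h$ documents of $A\setminus P$. Thus all members have $\rho_i<2M+h$, and all their out-neighbors lie in $A$. ∎

**Proof of the upper bound.** Assume $\eta<1$ and put $\lambda=1-\delta/(2\varepsilon)$. By (1), choose $m_0\ge1$ such that
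$$(m+2)^\lambda\le\varepsilon\eta c_m/3\quad\text{for all }m>m_0.\tag{3}$$
Set $\tau=\min\{\delta/(2m_0),\varepsilon\eta/2\}$. Call a document *heavy* if $a_d>\tau$, and *light* otherwise. At most $2^{1/\tau}$ documents are heavy. Light documents have $m_d>\varepsilon/\tau\ge1+1/\eta$.

By (2), choose $\gamma\le1/10$ such that
$$f(\lfloor\gamma q\rfloor)\le\frac\delta6f(q)\quad(q\le2K),\qquad\frac1{(1+\eta)(1-4\gamma)}\le1-\frac\eta3.$$
Give heavy documents demand $2$, and give light documents demand
$$y_d=\frac{1+\eta}{m_d-1}+\frac2{\gamma K}.$$
Total demand is at most $(1+\eta)^2\Psi+O_\eta(1)$. Apply Lemma 1 to $T_A$, for any $A\supseteq A_0$. With $A=A_0$, the resulting $E$ has the claimed size after rescaling $\eta$.

Suppose $E$ fails to certify. Lemma 2 gives an unsafe $S\subseteq A$ with $\nu_E(S)\le k$. Put $m=|S|\le M$, take $Q,F,P$ from Lemma 1, and put $q=|Q|$. Since $|P|\le2M$, Lemma 2 and the margin give $a(P)\le(\varepsilon-\delta)f(|P|)$. Subadditivity now yields
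$$a(Q)\le(\varepsilon-\delta)f(q)+3f(\lfloor\gamma q\rfloor)\le(\varepsilon-\delta/2)f(q).\tag{4}$$
Since $y(F)\le1/(1-4\gamma)<2$, every member of $F$ is light, and
$$|F|<\gamma K,\qquad\sum_{d\in F}\frac1{m_d-1}\le1-\frac\eta3.\tag{5}$$

If $m\le m_0$, then $a(F)\le m_0\tau\le\delta f(m)/2$. If $m\ge K$, then $a(F)\le f(\lfloor\gamma K\rfloor)\le\delta f(m)/2$. In both cases, (4) makes $S$ safe.

It remains to treat $m_0<m<K$. Concavity gives $f(t)\le c_m+w_{m+1}t$ for every integer $t\ge0$. For finite $m_d$, minimality gives $(m_d-1)a_d\le\varepsilon f(m_d-1)$. Hence every light document satisfies
$$a_d\le\varepsilon w_{m+1}+\frac{\varepsilon c_m}{m_d-1},$$
trivially so when $m_d=\infty$. By (5),
$$a(F)\le\varepsilon w_{m+1}|F|+(1-\eta/3)\,\varepsilon c_m.$$
For the core, $\lambda w_j>w_{m+1}$ requires $j+1<(m+2)^\lambda$. Thus (4) and (3) give
$$a(Q)-\varepsilon w_{m+1}q\le\varepsilon\sum_{j\le q}(\lambda w_j-w_{m+1})\le(m+2)^\lambda\le\varepsilon\eta c_m/3.$$
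Adding the last two displays gives $a(S)\le\varepsilon(mw_{m+1}+c_m)=\varepsilon f(m)$, a contradiction. ∎

## B Construction of Sparse Evidence

We prove Lemma 1. Set
$$\theta=\gamma^2/32,\qquad\beta=\gamma\theta/4,\qquad L=32/\beta^2,\qquad p_0=\sqrt h/\beta.$$
Let $r_i$ be the power of two, possibly fractional, with $2r_i<\rho_i\le4r_i$. Define
$$D_i=\lceil hy_i+L+Lh/r_i\rceil,\qquad D(U)=\sum_{i\in U}D_i.$$
A *boundary* is zero or the last index of a tie class. The evidence has two layers, $E=E_1\cup E_2$.

**First layer.** If $D_i\le r_i$, call $i$ *sparse* and let it point to $D_i$ documents in the block $(r_i,2r_i]$. Otherwise, let it point to the first $\min(D_i,\rho_i)$ documents. In the latter case, call it *full* if $D_i\ge\rho_i$ and *dense* otherwise. Loops are counted in the analysis and then discarded; they never leave a set.

Write $E_1(U,W)$ for the number of first-layer edges from $U$ to $W$. We choose the sparse targets so that
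$$E_1(U,W)\le\gamma D(U)+6|W|\tag{6}$$
whenever $U$ consists of sparse documents with a common $r_i=r$, and $W\subseteq(r,2r]$ has size at most $4\theta r$.

To see that this is possible, fix $r$ and choose the target sets independently and uniformly. Let $u=|U|\ge1$, $s=|W|\ge1$, and $x=s/r\le\gamma^2/8$. The count has mean $\mu=xD(U)$. The Chernoff bound $(e\mu/t)^t$ for reaching $t>\mu$ also holds without replacement (Hoeffding, 1963). Take $t=\gamma D(U)+6s\ge6(u+s)$. Since $ex/\gamma\le\sqrt x$, the failure probability is at most $x^{3(u+s)}$.

At most $4r$ documents have $r_i=r$. The number of pairs $(U,W)$ of these sizes is therefore at most
$$\binom{5r}{u+s}\le(5e/x)^{u+s}\le x^{-2(u+s)}.$$
The total failure probability is at most $\sum_{u,s\ge1}(4\theta)^{u+s}<1$. Fix a successful choice for each $r$.

**Second layer.** Include each edge $i\to j$ of $T$ independently with probability
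$$q_i=\min\{1,\ L/r_i+Lh/r_i^2\}.$$
With probability at least $0.9$, the following holds.

> **Mixing.** For every boundary $p>p_0$ and all disjoint $X,Y\subseteq[p]$ with $|X|,|Y|\ge\beta p$ and $X\times Y\subseteq T$, at least $h$ edges of $E_2$ go from $X$ to $Y$.

Indeed, each $i\le p$ has $r_i\le p$. If $L/p+Lh/p^2\ge1$, all $|X||Y|>h$ edges are present. Otherwise the expected count is at least $32(p+h)$, and the Chernoff bound gives failure probability at most $e^{-4p}$. Finally, $\sum_{p\ge1}3^pe^{-4p}<0.1$.

Since $r_i\ge i/4$, we have $\sum_i1/r_i\le4\ln(en)$. Therefore $|E_1|\le\sum_iD_i$ has the required size, and $\mathbb E|E_2|\le\sum_i4r_iq_i=O_\gamma(n+h\ln(en))$. By Markov's inequality, some mixing $E_2$ has at most twice its expected size.

**Splitting a witness.** Suppose $\nu_E(S)\le k$. Let $p$ be the largest boundary with $|S\cap[p]|\ge\theta p$, and put $H=S\cap[p]$. Split $S\setminus H$ into its full documents $G$ and its other documents $U$. Maximality of $p$ gives
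$$|S\cap[\rho_i]|<\theta\rho_i\qquad(i\in G\cup U).\tag{7}$$
Each $i\in G$ thus has at least $\rho_i/2$ edges leaving $S$, so
$$\sum_{i\in G}\rho_i\le2k.\tag{8}$$
By (7), a dense $i\in U$ has at most $4\theta r_i\le\gamma D_i$ targets in $S$. For a sparse $i\in U$, the set $S$ meets its target block in at most $4\theta r_i$ documents. Summing (6) over these disjoint blocks, and adding the dense documents, gives
$$E_1(U,W)\le\gamma D(U)+6|W|\qquad\text{for every }W\subseteq S.\tag{9}$$

**Case 1: $p>p_0$.** Choose the last tie class such that at least $\beta p$ members of $H$ lie in it or after it. It exists because $|H|\ge\theta p$. Call those members $X$, and let $P$ be the union of all classes up to and including the chosen one. Then $P\subseteq[p]$, $\nu_T(P)=0$, and $|H\setminus P|<\beta p$.

All pairs from $X$ to $P\setminus S$ are correct edges leaving $S$. Mixing forces $|P\setminus S|<\beta p$. Also, (8) gives $|G|\le2k/p\le\beta p$. Consequently,
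$$|P\triangle(H\cup G)|\le3\beta p\le\tfrac34\gamma|H|.$$
Taking $W=S$ in (9) gives $(1-\gamma)D(U)\le k+6|S|$.

If $6|S|\le\gamma D(U)$, take $Q=H\cup G$ and $F=U$. Then $hy(F)\le D(U)\le k/(1-2\gamma)$, as required.

Otherwise $|U|\le D(U)/L\le6|S|/(\gamma L)\le\gamma|S|/4$. Take $Q=S$ and $F=\varnothing$. Then $|P\triangle Q|\le\gamma|Q|$.

**Case 2: $p\le p_0$.** Take $P=Q=H\cup G$ and $F=U$. Since $Lh=32p_0^2$, every document with $\rho_i\le4p_0$ is full. Hence all members of $Q$ are full, and each $j\in U$ has $r_j>p_0$. In particular, no sparse $j\in U$ has a target in $H$.

Fix $j\in U$. By (8), at most $2k/r_j\le\gamma D_j$ members of $G$ have $\rho_i>r_j$. These include every member of $G$ that points to $j$ in $T$. If $j$ is sparse, they also include all its targets in $G$. No member of $H$ points to $U$, because $p$ is a boundary. Together with the bound for dense documents, this gives
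$$E_1(U,Q)\le\gamma D(U),\qquad|T\cap(Q\times U)|\le\gamma D(U).$$
Taking $W=U$ in (9) gives $E_1(U,U)\le2\gamma D(U)$. Thus at least $(1-3\gamma)D(U)$ edges leave $S$ from $U$. Every correct edge from $Q$ belongs to $E_1$, so
$$0\le\nu_T(Q)\le k-(1-3\gamma)D(U)+\gamma D(U).$$
This proves both $\nu_T(P)\le k$ and $hy(F)\le D(U)\le k/(1-4\gamma)$. ∎

## C Worst-Case Rates and the Flow Bound

We prove Theorem 2. Write $m(a)$ for the quorum of weight $a$. Suppose $a\to0^+$ and $\varepsilon\ln2/a\le(1-\Omega(1))\ln K$. The quorum is then below $K$, and (1) gives
$$\ln m(a)=1+\frac{\varepsilon\ln2}a+o(1).\tag{10}$$

**Quorums of reorderings.** Incumbent rank $r$ has weight at most $w_r-w_K$. In the reversal, it has weight $w_r-w_{K+1-r}$. Write $r=K^x$. Uniformly on compact subsets of $0<x<1/(1+\varepsilon)$, both weights equal
$$\frac{\ln2}{\ln K}\cdot\frac{1-x}x$$
up to a polynomially small error. By (10), both have quorum
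$$(e+o(1))\,K^{\varepsilon x/(1-x)}.\tag{11}$$

Set $x_0=\sigma/2$, and define $x_1$ by $\varepsilon x_1/(1-x_1)=1-\sigma/2$. Ranks below $K^{x_0}$ contribute at most $K^{\sigma/2}$ to either sum of reciprocal quorums. By monotonicity and (11), ranks above $K^{x_1}$ contribute $O(K^{\sigma/2})$. The other ranks contribute
$$\frac{1+o(1)}e\,\ln K\int_{x_0}^{x_1}K^{\varphi(x)}\,dx,\qquad\varphi(x)=x-\frac{\varepsilon x}{1-x}.$$
The function $\varphi$ is strictly concave. Its maximizer $x^*=1-\sqrt\varepsilon$ lies in $(x_0,x_1)$, with $\varphi(x^*)=\sigma$ and $\varphi''(x^*)=-2/\sqrt\varepsilon$. By Laplace's method, the integral is $(1+o(1))K^\sigma\sqrt{\pi\sqrt\varepsilon/\ln K}$. Hence every reordering has $\Psi\le(1+o(1))\Psi_{\rm re}$, and the reversal has $\Psi\sim\Psi_{\rm re}$.

**The error-free term.** In a reordering, a set of size $m$ satisfies
$$v(S)\le1-mw_K/Z_m.\tag{12}$$
By (1), this gives $M=O(K^{1-\varepsilon})$. It also gives $v(S)=o(1)$ for $m\ge K/4$.

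In the reversal, put $t=\lfloor\xi K^{1-\varepsilon}\rfloor$. The function $\varepsilon x/(1-x)$ has value $1-\varepsilon$ and derivative $1/\varepsilon$ at $x=1-\varepsilon$. By (11), rank $2t$ has quorum $(e+o(1))(2\xi)^{1/\varepsilon}K^{1-\varepsilon}$. For a small constant $\xi>0$, therefore,
$$m_d\le t\quad\text{for the first }2t\text{ incumbent documents}.\tag{13}$$
Any $t$ of these documents form an unsafe set. More than $t$ of them must have an outgoing edge, so $B_k>t$.

The reversal can have margin $\delta$. Choose distinct gains for which the proposal is ideal, and let $k\le K/4$. A positive-weight document is worse than at least $\lfloor K/2\rfloor$ others. Any set containing it with $\nu_T(S)\le k$ has size at least $K/4$. By (12), $R^{(k)}(T)=o(1)$.

**Arbitrary proposals.** Here $M\le2K$, and incumbent rank $r$ has weight at most $w_r$. Disjoint top-$K$ lists attain these weights. Equation (10) gives $m(w_r)\sim er^\varepsilon$, so the largest $\Psi$ is asymptotic to $\Psi_{\rm all}$. For disjoint lists, any $m(w_K)$ incumbent documents form an unsafe set. Hence $B_k\ge K-O(K^\varepsilon)$.

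To obtain a margin, make every proposal document better than every incumbent document. A set with $\nu_T(S)\le k$ and an incumbent member omits at most $k$ proposal documents. Its loss is at most $Z_k/Z_{K-k}$, which is at most $\varepsilon-\delta$ for $k\le cK$ by (2). Sets without incumbent members have negative loss.

Substituting these estimates into Theorem 1 proves both rates. Letting $K\to\infty$ and then $\eta\to0$ gives the leading constants. ∎

**Flow.** For large $K$, the reversal has no-evidence risk above $\varepsilon$. The error-tolerant flow gate therefore needs $h$ edges leaving every set with $a(S)>\varepsilon$. Each of the first $\lfloor K/4\rfloor$ incumbent documents has weight $\Omega(1/\ln^2K)$. For some $s=O(\ln^2K)$, any $s$ of them form such a set. All but $s-1$ of them need an outgoing edge, and each of $\lfloor K/(4s)\rfloor$ disjoint groups needs $h$ edges. This proves the bound $\Omega(K+kK/\ln^2K)$.

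## D Evidence Without a Margin

**Proposition 1.** *If $B_k$ is finite, then $B_k=O(h(M+k))$. For $k\le cK^{1-\varepsilon}$, some reordering has finite $B_k=\Omega(hK^{1-\varepsilon})$.*

*Proof.* Take $A=A_0$ and renumber it by non-increasing gain. Let $E$ contain the edges of $T_A$ whose endpoints differ by at most $h$. Then $|E|\le2h|A|$. For an omitted edge $i\to j$, group the intermediate indices by residue modulo $h$. This gives $h$ edge-disjoint paths from $i$ to $j$ in $E$. So no omitted edge leaves a set $S\subseteq A$ with $\nu_E(S)\le k$. Such a set has $\nu_{T_A}(S)\le k$, and Lemma 2 shows that $E$ certifies.

For the lower bound, use the reversal and $t$ from (13). Incumbent ranks $t+1,\dots,2t$ form an unsafe set. Move its members down one rank at a time, last member first, toward the $t$ ranks following $\lceil K/2\rceil$. That final set has negative weight. Each move changes the weight by $O(1/t)$. The first safe set $P$ on this path therefore satisfies $a(P)\ge\varepsilon Z_t-O(1/t)$.

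Assign gain one to $P$ and zero elsewhere. For $k\le t-2$, splitting either tie class violates more than $k$ edges. The only non-empty sets with $\nu_T(S)\le k$ are $P$ and $C$, so $B_k$ is finite.

By (13) and (1), each of the first $t$ incumbent documents has
$$a_d>\varepsilon Z_t/t=\varepsilon w_{t+1}+\Omega(1/\ln^2t).$$
Thus $P\cup\{d\}$ is unsafe for large $K$. No correct edge leaves $P$, so $d$ needs $h$ outgoing edges. Hence $B_k\ge ht$. ∎

## E Acquisition with a Faulty Judge

We prove Theorem 3 using the following result of Ailon and Mohri (2008, §3.2 of the arXiv version). If a tournament disagrees with a linear order on $k$ pairs, then QuickSort with uniform pivots on that tournament returns an order with at most $2k$ expected inversions relative to that linear order.

**Locating the blocks.** Run QuickSort on $J$, but skip every recursive call whose positions lie within one dyadic block $(2^b,2^{b+1}]$. Let $\widehat T$ be the order that would result from finishing all calls. The policy learns each document's block in $\widehat T$.

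This takes $O(N)$ expected purchases. In a tournament on $s$ vertices, let $X$ contain the vertices whose out-degree is at least their in-degree, and let $Y$ contain the rest. Summing each vertex's larger degree gives at most $\binom s2+|X||Y|\le3s^2/4$. The larger child of a call therefore has expected size at most $3s/4$.

Charge each executed call to the largest $b$ for which it contains positions $2^b$ and $2^b+1$. Calls charged to $b$ form a nested chain and have size at most $2^{b+1}$. Their expected total size is at most $4\cdot2^{b+1}$. Summing over $2^b<N$ proves the claim.

**Buying the certificate.** Apply the construction of Appendices A and B to $\widehat T$, with $A=C$, $\eta=1/2$, and error budget $6k$. Demands depend only on the two rankings. The blocks determine $r_i$, $D_i$, and $q_i$, and they suffice to choose sparse targets satisfying (6).

Buy these sparse pairs. Compare each non-sparse $i$ with all documents in positions at most $4r_i$, at cost below $4D_i$. Finally, for every $i$, buy each pair between $i$ and those first $4r_i$ positions independently with probability $q_i$. The purchases contain the pairs of both layers. Their expected number is $O(K+h(\Psi+\ln K))$.

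With probability at least $1/2$, the order $\widehat T$ differs from $T$ on at most $4k$ pairs. In that event,
$$R^{(6k)}(\widehat T)\le R^{(10k)}(T)\le\varepsilon-\delta.$$
Conditional on $\widehat T$, mixing holds with probability at least $0.9$. When both events occur, every unsafe set has more than $6k$ leaving edges in the two layers. The judge disagrees with $\widehat T$ on at most $5k$ pairs, so it confirms more than $k$ of them.

Let $E$ contain the purchased answers, and stop if $R^{(k)}(E)\le\varepsilon$. This test needs no purchases. Otherwise repeat with fresh randomness. Each round succeeds with probability at least $0.45$, which proves the upper bound.

**Optimality.** The lower bounds of Appendix C apply with a truthful judge. After reducing $c$, their instances satisfy the margin condition at $10k$. It remains to prove $\Omega(K)$ for reorderings.

Use the reversal, and let $x$ be the incumbent's first document. Fix an integer $b>10$ with $1/Z_{b-10}\le\varepsilon-\delta$. Choose $bh$ *hidden* documents uniformly among the $\lfloor K/2\rfloor$ negative-weight documents. The true order lists the hidden documents, then $x$, then the other negative-weight documents, and then the rest. Order each group by incumbent rank.

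Suppose $\nu_T(S)\le10k$. If $S$ meets the last group, then $|S|\ge K/4$, and (12) gives $v(S)=o(1)$. Otherwise, if $x\in S$, then $a(S)\le1$ and $|S|\ge bh-10k\ge b-10$. All other such sets have negative weight. The margin condition therefore holds.

The singleton $\{x\}$ is unsafe for large $K$. A certificate needs $h$ edges out of $x$, so the policy must touch $h$ hidden documents. Reveal for free whether a document is hidden when it is first touched; these labels determine all answers. During the first $K/(16b)$ purchases, each newly touched document is hidden with conditional probability at most $4bh/K$. Each purchase touches two documents, so at most $h/2$ hidden documents are touched in expectation. By Markov's inequality, the policy is unfinished with probability at least $1/2$. Its expected cost is $\Omega(K)$ for some choice of hidden documents. ∎
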